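# PHASE TRANSITION OF JOINT-SPARSE RECOVERY FROM MULTIPLE MEASUREMENTS: A CORRECTED THEOREM WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $\ell_{2,1}$-norm recovery of $L$ jointly sparse signals measured by one $M\times N$ Gaussian matrix. Hu, Lin, Hsieh, and Lu stated that failure turns into success at $M=\delta/L$, within a window of order $\sqrt{N/L}$, where $\delta$ is the statistical dimension of the descent cone. We show that both halves of this statement are false as written, so it cannot be proved at full strength.

We then prove a corrected theorem, with a window of order $\sqrt N\log N$ for fixed $L$ and fixed error probability. Recovery fails below $\delta/L$ for every signal. It succeeds above $\delta/L$ when the normalized nonzero rows form a tight frame, and in general above $\kappa\delta/L$, where $\kappa\in[1,L]$ measures the departure from tightness. The proof adds the measurements one at a time. We also prove a sharper form of their estimate of $\delta$, with error at most $2$.

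## 1. INTRODUCTION

In compressive sensing with multiple measurement vectors (MMVs), a matrix $X_0\in\mathbb R^{N\times L}$ with $K$ nonzero rows is observed through $Y=AX_0$, where $A\in\mathbb R^{M\times N}$. A standard decoder is

$$\text{(ML1)}\qquad \min\|X\|_{2,1}\quad\text{s.t.}\quad AX=Y,$$

where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows. The question is how large $M$ must be for this program to return $X_0$.

### 1.1. Related Work

Hu et al. [1] answer this question by applying the kinematic formula of Amelunxen et al. [2] to the subspace $\{E:AE=0\}$. That formula requires a uniformly random subspace of $\mathbb R^{N\times L}$. This subspace is not uniform, because every column is constrained by the same $A$. The argument does apply to a dense $ML\times NL$ Gaussian operator, the block-sparse model studied by Stojnic [3].

The influence of the shared matrix has been noticed before. Eldar and Mishali [4] observe that identical columns bring no gain. Our parameter $\kappa$ is a normalization of the sparsity-overlap function of Obozinski et al. [5]. Dey and Donoho [6] study the transition through experiments and matrix state evolution.

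The closest tools are the matrix min–max theorem of Ghane et al. [7], whose comparison of means has no rate, and Bosch's asymptotic matrix Gordon inequality [8], which uses spin-glass synchronization. We know of no earlier proof of a corrected finite-dimensional form of the theorem in [1].

### 1.2. Our Contributions

We disprove the phase transition theorem of [1] in Section 6 and replace it by Theorem 4.3. The replacement has a wider window, with a constant depending on $L$. Its success half also contains the factor $\kappa$, which cannot simply be dropped. The estimate of statistical dimension in [1] is true, and Theorem 5.1 strengthens it.

The proof needs no matrix comparison theorem, interpolation of free energies, state evolution, or integral geometry. A single coupling shows that each measurement lowers a squared distance in proportion to the nuclear norm of a residual. Symmetry then makes that norm about $\sqrt L$ times the Frobenius norm, which explains the division by $L$.

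Replacing one term at a time is the idea of the Lindeberg and cavity methods. Controlling an optimizer through perturbed optimal values is also a standard device.

## 2. PROBLEM DEFINITION

### 2.1. Notations

The $i$th row of $X$ is $x^i$, and $X_S$ consists of the rows indexed by $S$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The matrices $A$ and $G\in\mathbb R^{N\times L}$ and the vector $g\in\mathbb R^L$ are independent and standard normal.

The letter $c$ denotes positive constants that depend only on $L$ and may change between occurrences. For $N\ge2$ and $\eta\in(0,1)$, put

$$\ell=\log(2/\eta),\qquad \Delta_\eta=\sqrt N\,(\log N+\sqrt\ell).$$

### 2.2. The Phase Transition Statement

As in Theorem 4.1 and the experiments of [1], (ML1) *succeeds* if $X_0$ is its unique solution. Let $X_0\ne0$ have row support $S$, with $|S|=K$. Let $U\in\mathbb R^{K\times L}$ have rows $x_0^i/\|x_0^i\|$ for $i\in S$, and define

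$$\kappa=L\|U\|_{\rm op}^2/K\in[1,L].$$

Thus $\kappa=1$ exactly when $U^TU=(K/L)I$, that is, when the rows of $U$ form a tight frame.

Let $\delta$ be the statistical dimension of the descent cone of $\|\cdot\|_{2,1}$ at $X_0$, and let $a_\eta=\sqrt{8\log(4/\eta)}$. Theorem 4.2 of [1] asserts, for every $X_0$, that

$$M\ge\delta/L+a_\eta\sqrt{N/L}\ \Rightarrow\ \mathbb P(\text{success})\ge1-\eta,\tag{1}$$

$$M\le\delta/L-a_\eta\sqrt{N/L}\ \Rightarrow\ \mathbb P(\text{success})\le\eta.\tag{2}$$

## 3. PRELIMINARY–CONIC GEOMETRY

Let $\Pi(Y,\mathcal B)$ be the projection of $Y$ onto a closed convex set $\mathcal B$. The residual $R=Y-\Pi(Y,\mathcal B)$ is a 1-Lipschitz function of $Y$, and

$$\langle Y-Z,R\rangle\ge\|R\|^2\qquad(Z\in\mathcal B).\tag{3}$$

**Definition 3.1. (Statistical dimension [2])** For a closed convex cone $C\subset\mathbb R^{N\times L}$ with polar $C^\circ$,

$$\delta(C)=\mathbb E\|\Pi(G,C)\|^2=\mathbb E\operatorname{dist}^2(G,C^\circ)=NL-\delta(C^\circ).$$

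**Definition 3.2. (Balanced cone)** A closed convex cone $C$ is *balanced* if for each $O\in O(L)$ there is $P\in O(N)$ with $PCO=C$.

For $W\in\mathbb R^{|S|\times L}$, define

$$\partial_W=\{Z:Z_S=W,\ \|z^i\|\le1\text{ for }i\notin S\},$$

$$h_W(E)=\max_{Z\in\partial_W}\langle Z,E\rangle=\langle W,E_S\rangle+\|E_{S^c}\|_{2,1},\qquad C_W=\{E:h_W(E)\le0\}.$$

The subdifferential at $X_0$ is $\partial_U$, and the closure of the descent cone is $C_U$ [9, §23]. Hence $\delta=\delta(C_U)$. For fixed $S$, rotational invariance shows that $\delta(C_W)$ depends only on $\|W\|$.

If $W^TW$ is a positive multiple of $I$, then $WO$ and $W$ have the same Gram matrix for each $O\in O(L)$. So $P\partial_WO=\partial_W$ for some $P\in O(N)$, and $C_W$ is balanced.

We use three classical facts.

**(F1) Concentration [10, 11].** Let $f$ be a $\beta$-Lipschitz function of a standard normal array, or a $\beta\sqrt N$-Lipschitz function of a uniform element of $SO(N)$ in the Frobenius metric, with $N\ge3$. Then $\mathbb P(|f-\mathbb Ef|\ge\beta t)\le2e^{-t^2/c'}$ for an absolute constant $c'$.

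**(F2) Escape through a mesh [12; 13, Cor. 3.3].** Let $\Omega$ be a compact set of unit vectors in $\mathbb R^N$. Suppose its Gaussian width $\omega=\mathbb E\max_{x\in\Omega}\langle a,x\rangle$, with $a$ standard normal, is below $\sqrt{r-1}$. Then the null space of an $r\times N$ standard normal matrix meets $\Omega$ with probability at most $\exp(-(\sqrt{r-1}-\omega)^2/2)$.

**(F3) Covariance identity [14].** For Lipschitz $f_1,f_2$ and an independent copy $G'$ of $G$,

$$\operatorname{Cov}(f_1(G),f_2(G))=\int_0^1\mathbb E\big\langle\nabla f_1(G),\nabla f_2(tG+\sqrt{1-t^2}\,G')\big\rangle\,dt.$$

Fact (F2) serves only to remove a small leftover cone, with a wasteful constant. It does not locate the threshold.

## 4. MAIN RESULTS

Write $\operatorname{null}(A,L)=\{E\in\mathbb R^{N\times L}:AE=0\}$. Its orthogonal complement is $H=\{A^TV:V\in\mathbb R^{M\times L}\}$.

**Lemma 4.1. (Optimality conditions)** If $C_U\cap\operatorname{null}(A,L)=\{0\}$, then (ML1) succeeds. If (ML1) succeeds, then $H\cap\partial_U\neq\emptyset$.

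*Proof.* The first claim follows from $\|X_0+E\|_{2,1}\ge\|X_0\|_{2,1}+h_U(E)$. The second is the Lagrange multiplier rule. □

The next theorem takes the place of the kinematic formula.

**Theorem 4.2. (Balanced cones)** There is $b$, depending only on $L$, such that for every balanced cone $C$,

$$M\ge\delta(C)/L+b\Delta_\eta\ \Rightarrow\ \mathbb P\big(C\cap\operatorname{null}(A,L)=\{0\}\big)\ge1-\eta.$$

*Proof.* The case $M\ge N$ is trivial. Otherwise $b\Delta_\eta<N$, so by taking $b$ large we may assume $N\ge\max(L,3,\ell)$.

Let $a_1,\dots,a_M\in\mathbb R^N$ be the rows of $A$, written as columns. Let $\xi_1,\dots,\xi_M\in\mathbb R^L$ be further independent standard normal vectors. Put $s=N^{-1/2}$ and $T=\{Z\in C^\circ:\|Z\|\le\sqrt{NL}\}$. For $0\le k\le M$, define

$$\mathcal B_k=T+\Big\{\sum_{i\le k}a_iv_i^T:v_i\in\mathbb R^L\Big\},\qquad Y_k=s\sum_{i>k}a_i\xi_i^T,$$

$$R_k=Y_k-\Pi(Y_k,\mathcal B_k),\qquad w_k^2=\mathbb E\|R_k\|^2.$$

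The first $k$ measurements thus have optimized coefficients, and the others have random ones. We show that $w_k$ falls at rate about $\sqrt{L/N}$.

*Step 1: Concentration.* Let $k<M$, $r=M-k$, $\sigma_k=\sqrt{r/N}$, and $\Sigma=\sum_{i>k}\xi_i\xi_i^T$. In law, $Y_k=sG\Sigma^{1/2}$, independently of $\mathcal B_k$. Since $\|\Sigma^{1/2}-\sqrt rI\|\le\|\Sigma-rI\|/\sqrt r$, we can couple so that

$$\mathbb E\|Y_k-\sigma_kG\|^4\le c.\tag{4}$$

Fix $\Lambda\in\mathbb R^{L\times L}$ with $\|\Lambda\|_{\rm op}\le2$, and set $d_\Lambda=\inf_{Z\in\mathcal B_k}\|(Y_k-Z)\Lambda\|$. In law, $\mathcal B_k=T+PH_0$, where $P$ is uniform in $SO(N)$ and $H_0$ consists of the matrices supported on the first $k$ rows. With $\sigma_kG$ in place of $Y_k$, the quantity $d_\Lambda$ becomes

$$\inf_{Z\in T,\ X\in H_0}\|(\sigma_kG'-P^TZ-X)\Lambda\|,$$

where $G'=P^TG$ is standard normal and independent of $P$. This is 2-Lipschitz in $G'$ and $2\sqrt{NL}$-Lipschitz in $P$. By (F1) and (4),

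$$\mathbb E(d_\Lambda-\mathbb Ed_\Lambda)^4\le c.\tag{5}$$

*Step 2: Adding one measurement.* We claim that

$$w_k^2\le w_{k-1}^2-2s\,(\mathbb E\|R_{k-1}\|_*-c)\qquad(1\le k\le M).\tag{6}$$

Condition on everything except $a=a_k$ and $\xi=\xi_k$. This fixes $R=Y_k-\Pi(Y_k,\mathcal B_{k-1})$. Choose $Q\in\mathbb R^{N\times L}$ with orthonormal columns and $\langle R,Q\rangle=\|R\|_*$. The vector

$$\tilde a=(I-QQ^T)a-Q\xi$$

is conditionally standard normal. We may therefore compute $w_k$ with $\tilde a$ in place of $a_k$ in $\mathcal B_k$.

That set contains the point $\Pi(Y_{k-1},\mathcal B_{k-1})-s\tilde a\xi^T$. Subtracting this point from $Y_k=Y_{k-1}-sa\xi^T$ leaves $R_{k-1}-sV$, where

$$V=(a-\tilde a)\xi^T=Q(Q^Ta+\xi)\xi^T.$$

Hence $w_k^2\le\mathbb E\|R_{k-1}-sV\|^2$. The conditional mean of $V$ is $Q$, and $\mathbb E\|V\|^2\le c$. Also $\|R_{k-1}-R\|\le s\|a\|\|\xi\|$, and this bound has second moment $L$. By Cauchy–Schwarz,

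$$\mathbb E\langle R_{k-1},V\rangle\ge\mathbb E\|R\|_*-c\ge\mathbb E\|R_{k-1}\|_*-c.$$

Expanding the square proves (6).

*Step 3: Using the symmetry.* We claim that

$$\mathbb E\|R_k\|_*\ge\sqrt L\,w_k-c\qquad(k<M).\tag{7}$$

Write $w=w_k$, $d=\|R_k\|$, and $\Gamma=R_k^TR_k$. We may assume $w\ge1$. If $PCO=C$, the map $X\mapsto PXO$ preserves $T$ and the joint law of $(\mathcal B_k,Y_k)$. Thus $\mathbb E\Gamma$ commutes with every $O\in O(L)$, and so $\mathbb E\Gamma=y^2I$ with $y=w/\sqrt L$.

For a unit vector $u$ and $t=w^{-1/2}$, take $\Lambda=(I+tuu^T)^{1/2}$. By (3), every $Z\in\mathcal B_k$ satisfies $\|(Y_k-Z)\Lambda\|^2\ge2d^2-\|R_k\Lambda^{-1}\|^2$. Together with $d_\Lambda\le\|R_k\Lambda\|$, this gives

$$d^2+\frac t{1+t}\,u^T\Gamma u\ \le\ d_\Lambda^2\ \le\ d^2+t\,u^T\Gamma u.$$

So $u^T\Gamma u$ is within $td^2$ of $(d_\Lambda^2-d^2)/t$.

Both $d=d_I$ and $d_\Lambda$ have mean at most $2w$. By (5), their squares have variance at most $cw^2$, and $\mathbb Ed^4\le cw^4$. It follows that

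$$\operatorname{Var}(u^T\Gamma u)\le c(w^2/t^2+t^2w^4)\le cw^3.$$

By polarization, $\mathbb E\|\Gamma-y^2I\|^2\le cw^3$. For $x\ge0$ we have

$$x=y+\frac{x^2-y^2}{2y}-\frac{(x-y)^2}{2y}\ \ge\ y+\frac{x^2-y^2}{2y}-\frac{(x^2-y^2)^2}{2y^3}.$$

Sum this over the $L$ singular values of $R_k$ and take expectations. The result is $\mathbb E\|R_k\|_*\ge Ly-cw^3/y^3$, which is (7).

*Step 4: Iterating.* Put $\varepsilon=\sqrt{L/N}$. By (6) and (7), there is $c_0\ge1$, depending only on $L$, with

$$w_k^2\le w_{k-1}^2-2\varepsilon(w_{k-1}-c_0).$$

When $w_{k-1}>0$, this implies $w_k\le w_{k-1}-\varepsilon(1-c_0/w_{k-1})$.

The function $p(w)=w+c_0\log(w-c_0)$ is concave on $(c_0,\infty)$, with $p'(w)=(1-c_0/w)^{-1}$. If $w_0,\dots,w_k$ all exceed $2c_0$, each step therefore lowers $p$ by at least $\varepsilon$. In that case $0\le p(w_k)\le p(w_0)-k\varepsilon$.

Shrinking $\Pi(\sigma_0G,C^\circ)$ radially into $T$ moves it by at most $(\|G\|-\sqrt{NL})_+$. With (4), this gives $w_0\le\sqrt{M\delta(C)/N}+c$. Any $k$ as above must then satisfy

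$$k\le\sqrt{M\delta(C)/L}+c\sqrt N\log N\le M-\tfrac12b\Delta_\eta+c\sqrt N\log N.$$

For large $b$, there is consequently a deterministic index $k$ with

$$w_k\le2c_0,\qquad r=M-k\ge b\Delta_\eta/3.$$

*Step 5: Removing the leftover cone.* Condition on $a_1,\dots,a_k$, and let

$$C'=\{E\in C:a_i^TE=0\text{ for }i\le k\},\qquad\varphi=\mathbb E_G\operatorname{dist}(\sigma_kG,\mathcal B_k).$$

Since $\mathcal B_k\subset(C')^\circ$,

$$\mathbb E_G\max_{E\in C',\ \|E\|\le1}\langle G,E\rangle\le\varphi/\sigma_k.$$

By (4), $\mathbb E\varphi\le c$. As in Step 1, $\varphi$ is $\sqrt{NL}$-Lipschitz in $P$. So $\varphi\le c\sqrt\ell$ with probability at least $1-\eta/2$.

Let $\Omega$ be the compact set of unit vectors that occur as a longest column of a matrix in $C'$. Such a matrix has norm at most $\sqrt L$. Sum over the $L$ column positions, and use Jensen's inequality to restore the other columns of $G$. On the preceding event, this bounds the width of $\Omega$ by

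$$L^{3/2}\varphi/\sigma_k\le c\sqrt{N\ell/r}\le\sqrt r/4,$$

provided $b$ is large. By (F2), the null space of the remaining $r$ rows meets $\Omega$ with probability at most $e^{-r/8}\le\eta/2$. If it misses $\Omega$, then $C\cap\operatorname{null}(A,L)=\{0\}$. □

We now return to (ML1). We use Theorem 5.1 and its consequence (9), whose proofs are independent of this section.

**Theorem 4.3. (Phase transition in MMVs recovery)** There is $c_L$, depending only on $L$, such that for every fixed $X_0\ne0$ and $\eta\in(0,1)$:

**(a)** if $M\ge\kappa\delta/L+c_L\Delta_\eta$, then $\mathbb P(\text{success})\ge1-\eta$;

**(b)** if $M\le\delta/L-c_L\Delta_\eta$, then $\mathbb P(\text{success})\le\eta$.

In particular, the transition is at $\delta/L$ when $U^TU=(K/L)I$.

*Proof of (a).* We may assume $M<N$, and hence $N>L$. If $K<L$, enlarge $S$ to $L$ indices and append zero rows to $U$. This can only enlarge $C_U$. We keep the original values of $K$, $\kappa$, and $\delta$.

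By the singular value decomposition, $U=WB$, where $W^TW=(\kappa K/L)I$ and $\|B\|_{\rm op}=1$. The cone $C_W$ is balanced. Bounding the distance to its polar by the distance to $\tau\partial_W$, and using Theorem 5.1, we get

$$\delta(C_W)\le\inf_{\tau\ge0}\big\{|S|L+\kappa K\tau^2+(N-K)\mathbb E(\|g\|-\tau)_+^2\big\}\le L^2+\kappa(\delta+2).$$

By Theorem 4.2, $C_W\cap\operatorname{null}(A,L)=\{0\}$ with probability at least $1-\eta$.

On this event, take $E\in C_U\cap\operatorname{null}(A,L)$. Since $h_W(EB^T)\le h_U(E)\le0$, we have $EB^T=0$. Then $\langle U,E_S\rangle=0$, so $h_U(E)\le0$ forces $E_{S^c}=0$. By (9), $M\ge|S|$, so the columns of $A$ indexed by $S$ are almost surely linearly independent. Hence $E=0$, and Lemma 4.1 applies.

*Proof of (b).* Put $m(W)=\operatorname{dist}(H,\partial_W)$. By Lemma 4.1, it suffices to prove $\mathbb P(m(U)=0)\le\eta$.

Set $t=c_1\sqrt\ell$, where $c_1$ is a large constant depending only on $L$, chosen before $c_L$. If $K<4t^2$, then (9) gives $\delta\le ct\sqrt N$, and the hypothesis cannot hold. So assume $K\ge4t^2\ge L$. The hypothesis also gives $\delta\ge1$ and $N\ge3$.

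Rotating the columns, write $U=W_0D$, with $W_0^TW_0=I$ and $D$ diagonal. Let $W=\sqrt{K/L}\,W_0$, so that $\delta(C_W)=\delta$.

*First, we reduce to $W$.* Let $D_1,\dots,D_L$ be the diagonal matrices obtained by cyclically shifting the diagonal of $D$. Since $\sum_jD_j^2=KI$, the map

$$(Z_1,\dots,Z_L)\mapsto\frac1{\sqrt{KL}}\sum_jZ_jD_j$$

has operator norm $L^{-1/2}$, both on single rows and on matrices. It sends $\prod_j\partial_{W_0D_j}$ into $\partial_W$, and $H^L$ into $H$. Thus $m(W)^2\le L^{-1}\sum_jm(W_0D_j)^2$. Each $W_0D_j$ has the singular values of $U$, so rotational invariance gives

$$\mathbb E\,m(U)^2\ge\mathbb E\,m(W)^2.\tag{8}$$

*Next, we bound $m(W)$ from below.* Let $\mathcal K$ be the cone generated by the matrices within distance $t$ of $\partial_W$. It is closed and balanced, and

$$\mathcal K^\circ=\{E:h_W(E)+t\|E\|\le0\}.$$

Put $F=\Pi(G,C_W)$ and $\theta=2t/\sqrt K\le1$. Let $\widehat W$ be $W/\sqrt K$ padded with zero rows. The matrix $E=F-\theta\|F\|\widehat W$ satisfies $h_W(E)\le-2t\|F\|$ and $\|E\|\le(1+\theta)\|F\|$, so it lies in $\mathcal K^\circ$.

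Using $\langle G,F\rangle=\|F\|^2$ in $\langle G,E\rangle\le\|\Pi(G,\mathcal K^\circ)\|\,\|E\|$ yields

$$\|F\|\le(1+\theta)\|\Pi(G,\mathcal K^\circ)\|+\theta|\langle G,\widehat W\rangle|.$$

Taking $L^2$ norms gives $\sqrt\delta\le(1+\theta)\sqrt{\delta(\mathcal K^\circ)}+\theta$. By (9), it follows that

$$\delta(\mathcal K^\circ)\ge\delta-4\theta\delta\ge\delta-ct\sqrt N.$$

For large $c_L$, therefore, $N-M\ge\delta(\mathcal K)/L+b\Delta_{1/2}$.

Now $H$ has the law of $\operatorname{null}(A',L)$, where $A'$ is standard normal with $N-M$ rows. By Theorem 4.2, $H\cap\mathcal K=\{0\}$ with probability at least $1/2$, and in that case $m(W)>t$. Hence (8) gives $\mathbb E\,m(U)^2\ge t^2/2$.

Finally, $\partial_U$ lies in the ball of radius $\sqrt N$, so $m(U)$ is a $\sqrt N$-Lipschitz function of the rotation defining $H$. For large $c_1$, (F1) gives first $\mathbb E\,m(U)\ge t/2$ and then $\mathbb P(m(U)=0)\le2e^{-t^2/(4c')}\le\eta$. □

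## 5. CALCULATING THE STATISTICAL DIMENSION

Define

$$\psi_L(\rho)=\inf_{\tau\ge0}\big\{\rho(L+\tau^2)+(1-\rho)\,\mathbb E(\|g\|-\tau)_+^2\big\}.$$

Inserting the chi density of $\|g\|$ shows that this is the function $\psi$ of [1]. Theorem 5.4 there bounds $N\psi_L(K/N)-\delta$ between $0$ and $2\sqrt{N/K}$. The next theorem implies that result. Its reduction to a covariance comes from the proof of [2, Thm. 4.3]; we then estimate the covariance row by row.

**Theorem 5.1. (Statistical dimension of the descent cone)** For $1\le K\le N$,

$$N\psi_L(K/N)-2\le\delta\le N\psi_L(K/N).$$

*Proof.* For real $\tau$, let

$$J(\tau)=\|G_S-\tau U\|^2+\sum_{i\notin S}(\|g^i\|-\tau)_+^2.$$

For $\tau\ge0$, this is $\operatorname{dist}^2(G,\tau\partial_U)$. Hence $\delta=\mathbb E\min_{\tau\ge0}J(\tau)$, while $N\psi_L(K/N)=\min_{\tau\ge0}\mathbb EJ(\tau)$. This proves the upper bound.

The function $J$ is convex, and $J'=-2\zeta$, where

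$$\zeta(\tau)=\langle U,G_S\rangle-K\tau+\sum_{i\notin S}(\|g^i\|-\tau)_+.$$

Its minimizer over $\mathbb R$ is the root of $\zeta$, namely

$$\hat\tau=\max_{I\subset S^c}\frac{\langle U,G_S\rangle+\sum_{i\in I}\|g^i\|}{K+|I|}.$$

Since $\mathbb E\zeta(0)\ge0$, the minimizer $\tau_0\ge0$ of $\mathbb EJ$ satisfies $\mathbb E\zeta(\tau_0)=0$. By convexity,

$$\delta\ge\mathbb EJ(\hat\tau)\ge\mathbb EJ(\tau_0)-2\operatorname{Cov}(\zeta(\tau_0),\hat\tau).$$

Almost everywhere, the gradient of $\hat\tau$ in $G$ has $K+|I|$ nonzero rows, each of norm $1/(K+|I|)$. Every row of the gradient of $\zeta(\tau_0)$ has norm at most $1$. The integrand in (F3) is therefore at most $1$, and so is the covariance. □

Taking $\tau=(N/K)^{1/4}$ and using $(x-\tau)_+\le x^2/(4\tau)$ for the upper bound, we obtain

$$KL-2\le\delta\le c\sqrt{KN}.\tag{9}$$

## 6. VERIFICATIONS

We check that the original statement needs correction, and that the corrected one covers the simulations in [1].

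**Example 6.1. (Statement (2) is false)** Take $N=2$, $K=M=1$, $L=400$, and $\eta=1/4$, with the first row of $X_0$ nonzero. The constraint reads $A_{11}x^1+A_{12}x^2=A_{11}x_0^1$. Recovery succeeds exactly when $|A_{11}|>|A_{12}|$, which has probability $1/2$.

Let $\mu=\mathbb E\|g\|$, so that $\mu^2\ge L-1$. Theorem 5.1 and Jensen's inequality give

$$\delta\ge L+\min_{\tau\ge0}\{\tau^2+(\mu-\tau)_+^2\}-2=L+\mu^2/2-2\ge597.5.$$

Thus $\delta/L>1.49$, whereas $a_\eta\sqrt{N/L}<0.34$. Statement (2) would bound the success probability by $1/4$.

**Example 6.2. (Statement (1) is false for every $L\ge2$)** Fix $\rho\in(0,1)$ and let $K/N\to\rho$. Take $X_0=xv^T$, with $x$ a $K$-sparse vector and $v$ a unit vector. If (ML1) succeeds, restricting it to matrices $x'v^T$ shows that $\ell_1$ minimization recovers $x$. By Theorem 4.3(b) with $L=1$, this has probability tending to $0$ when $M/N\to\alpha<\psi_1(\rho)$.

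On the other hand, $\psi_L(\rho)<L\psi_1(\rho)$. To see this, let $\tau_1>0$ attain $\psi_1(\rho)$, and use $\tau=\sqrt L\,\tau_1$ in $\psi_L$. The ball of radius $\tau$ strictly contains the cube $[-\tau_1,\tau_1]^L$, so the expected squared distance from $g$ to the ball is strictly smaller.

For $\psi_L(\rho)/L<\alpha<\psi_1(\rho)$, statement (1) thus predicts success with probability tending to $1$, while the true probability tends to $0$. No window of size $o(N)$ can repair this.

**Corollary 6.3. (Random signs)** Suppose the nonzero rows of $X_0$ consist of independent uniform signs, independent of $A$, as in the simulations of [1]. Then both parts of Theorem 4.3 hold with $\kappa$ replaced by $1$ and a larger $c_L$, where probability is taken over the signs and $A$.

*Proof.* The diagonal entries of $U^TU$ equal $K/L$. Each other entry is a sum of $K$ independent terms $\pm1/L$. By Hoeffding's inequality, $\kappa\le1+c\sqrt{\ell/K}$ with probability at least $1-\eta/2$. By (9), we then have $\kappa\delta\le\delta+c\sqrt{N\ell}$. Apply part (a) with tolerance $\eta/2$. Part (b) holds for every choice of signs. □

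## 7. CONCLUSION

The phase transition theorem of [1] is false as stated. For fixed $L$ and tolerance, its threshold $\delta/L$ is nevertheless correct to within $O(\sqrt N\log N)$ for tight-frame signals and for random signs. To the same accuracy, it is a lower bound for every signal. We have not determined the exact threshold for general $\kappa>1$, or whether the original narrower window holds when $\kappa=1$.
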